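# Depth limits of layerwise local Lipschitz bounds for ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much robustness can be certified by multiplying the local Lipschitz constants of affine-ReLU layers. Avant and Morgansen compute such products by passing a Euclidean ball through a network one layer at a time. We give this method the exact local constant of every layer, and we let the network be designed for it, with any width and any weights. We then consider a periodic labeling of the $N\times N$ grid which one hidden layer classifies robustly at radius $1/3$. At depth $D$, the method certifies radius at most $2^DN^{-c}$, where $c>0$ is an absolute constant. A fixed radius therefore requires depth $\Omega(\log N)$. This order is sharp, since depth $\log_2N+4$ suffices for every labeling when $N$ is a power of two. Two dimensions are necessary, since depth three suffices on a line. We also show that no fixed depth suffices for the later version of the method, which tracks coordinates known to be zero.

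## 1 Introduction

### 1.1 Introduction

The product of the spectral norms of a network's matrices bounds its sensitivity [1], but it ignores which neurons are active. Avant and Morgansen [2] replace each spectral norm with a bound on the local Lipschitz constant of an affine-ReLU layer. Their bound depends on the nominal input and can be much smaller. They identify the combination of layers as the main remaining problem.

Looseness on a given network might be cured by sharper single-layer bounds, or by choosing another network that performs the same task. We ask what remains when both remedies are applied perfectly.

The difficulty is that a local method may use a different scale at each nominal input. Two neighboring inputs can have propagated radii of completely different sizes. We will see that this freedom makes every labeling of equally spaced points on a line certifiable at depth three. In the plane, a rapid change of scale forces one direction to be compressed, and the propagated ball then swallows a neighbor of the opposite class.

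### 1.2 Related work

The method of [2] was strengthened in [3] with better single-layer bounds and with tracking of zero coordinates. The local bounds of [4] also use interval information.

The closest limitations of Lipschitz certificates concern constants shared by all inputs. The works [5, 6] show that norm-constrained ReLU networks cannot represent the absolute value with the correct constant. The work [7] proves vanishing certified radii in the $\infty$-norm as the dimension grows, and asks whether better bounding methods could rescue standard networks. In the 2-norm, [8] shows that spectrally constrained networks need depth $\Omega(1/\delta)$, at any width, to certify radii within $\delta$ of the optimum. Piecewise linearity gives another obstacle to tight certification [9]. Our results allow input-dependent constants and rule out every fixed fraction of the optimal radius, already in dimension two. In contrast, interval propagation has a universal approximation theorem [10], although it cannot always be exact [11].

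Our proof is guided by the fact that the ReLU preserves fractional smoothness of order below $3/2$ [12, 13]. That fact does not apply directly, because we have no uniform bound on the layers. We use Whitney's notion of a jet, together with multiscale affine approximation in the spirit of [14]. Our planar construction adapts the familiar idea of repeated folding [15].

### 1.3 Contributions

Our main result is a depth lower bound that holds for every possible improvement of the single-layer bounds in [2] (Theorem 1). We show that its logarithmic order is attained and that it fails on the line (Propositions 1 and 2). We also prove a weaker lower bound that covers [3] (Theorem 2).

### 1.4 Notation

We write $\|\cdot\|$ for the 2-norm and spectral norm, $|\cdot|$ for length in the input plane, and $B(p,r)$ for a closed ball. A matrix with two columns has singular values $\sigma_1\ge\sigma_2\ge0$. The positive and negative parts of a vector $w$ are $w_+$ and $w_-$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

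## 2 Layerwise bounds

### 2.1 Affine-ReLU functions

A layer is a function $g(p)=\operatorname{relu}(Ap+b)$, where $A$ has rows $a_i^T$. Neuron $i$ is *active* at $p$ if $a_i^Tp+b_i>0$. The diagonal 0–1 matrix $R_p$ selects the active neurons. Following [2], the local Lipschitz constant on a set $\mathcal X\ni p$ is
$$L(g;p,\mathcal X)=\sup_{q\in\mathcal X\setminus\{p\}}\frac{\|g(q)-g(p)\|}{\|q-p\|},$$
with value zero if $\mathcal X=\{p\}$. For $\mathcal X=B(p,r)$, Theorem 1 of [2] gives $L\le\|\overline RA\|$, where $\overline R$ selects the neurons with $a_i^Tp+b_i+r\|a_i\|>0$.

Checking each active coordinate gives
$$\|R_qAw\|\le\|g(q+w)-g(q-w)\|.\tag{1}$$

**Lemma 1.** *Consider a layer $g$ with local constants $L,L'$ on the balls $B(p,r),B(p',r')$, where $r,r'>0$. Then $\|R_pA\|\le L$, and $g$ is $4(L+L')$-Lipschitz on the convex hull of $B(p,r/2)\cup B(p',r'/2)$.*

*Proof.* Small perturbations keep active neurons active, which gives the first claim. Applying (1) with $\|w\|=r/2$ gives $\|R_qA\|\le4L$ for $q\in B(p,r/2)$, and likewise for the other ball. A neuron active on a segment is active at one of its ends. Hence $\|R_qA\|\le4(L+L')$ throughout the convex hull. ∎

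### 2.2 Propagation and certification

A network of depth $D$ consists of layers $g_1,\dots,g_D$ with matrices $A_1,\dots,A_D$, the last having one output. Let $f_0$ be the identity and $f_j=g_j\circ f_{j-1}$. The predicted class is positive if $f_D(x)>0$ and negative otherwise. This is an ordinary binary classifier with $D-1$ hidden layers.

For a nominal input $x$, *ball propagation* starts with $\epsilon_0(x)=\epsilon$ and sets
$$\mathcal X_j(x)=B(f_j(x),\epsilon_j(x)),\qquad L_j(x)=L(g_j;f_{j-1}(x),\mathcal X_{j-1}(x)),\qquad \epsilon_j(x)=L_j(x)\epsilon_{j-1}(x).$$
Propagation with *zero tracking* additionally intersects each $\mathcal X_j(x)$, $j\ge1$, with the coordinate subspace of the neurons active somewhere on $\mathcal X_{j-1}(x)$. In both versions, $g_j(\mathcal X_{j-1}(x))\subseteq\mathcal X_j(x)$.

A labeled input $x$ is *certified at radius $\epsilon$* if every number in $\mathcal X_D(x)$ gives its label. Replacing the exact constants by upper bounds only enlarges the sets. Our lower bounds therefore apply to all single-layer estimates, regardless of their computational cost.

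Let $R_j(x)$ select the active neurons of layer $j$ at input $x$. Define $J_0=I$ and $J_j(x)=R_j(x)A_jJ_{j-1}(x)$. For ball propagation, Lemma 1 gives
$$\|J_j(x)\|\le\epsilon_j(x)/\epsilon.\tag{2}$$

### 2.3 The dot pattern

We call an integer point *even* if both coordinates are even. The *dot pattern* labels the even points of $\{1,\dots,N\}^2$ positive and the other points negative.

On $[0,N+1]^2$, the function
$$\tfrac12-\operatorname{dist}(x_1,2\mathbb Z)-\operatorname{dist}(x_2,2\mathbb Z)\tag{3}$$
is computed with one hidden layer of $O(N)$ neurons. It is $\sqrt2$-Lipschitz, and it has the correct sign and magnitude at least $1/2$ on the grid. Its classification is therefore robust at radius $1/3$.

An integer vector is *primitive* if its coordinates are coprime. Adding a primitive vector to an even point always gives a non-even point.

**Lemma 2.** *Consider a matrix $J$ with two columns and a number $V\ge1$. There is a primitive vector $v$ with $|v|\le2V$ and $\|Jv\|\le\sigma_1/V+\sigma_2V$.*

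*Proof.* The closed rectangle with half-sides $1/V$ and $V$ along the right singular vectors has area four. By Minkowski's theorem it contains a nonzero integer point, and by convexity it contains a primitive one. ∎

## 3 Networks that can be certified

All certificates in this section use only the bound $\|\overline RA\|$ of [2].

**Lemma 3.** *Consider any labeling of the standard basis vectors $e_1,\dots,e_n$. There are two final layers which certify the label of $e_p$ whenever the incoming ball is contained in $B(te_p,t/3)$ for some $t>0$.*

*Proof.* Take a power of two $M>n$, and columns $h_1,\dots,h_n$ of an $M\times M$ Hadamard matrix that each sum to zero. The first layer has the two blocks
$$M^{-1/2}\operatorname{relu}\Big(\sum_{p\text{ positive}}u_ph_p\Big),\qquad M^{-1/2}\operatorname{relu}\Big(\sum_{p\text{ negative}}u_ph_p\Big).$$
Its matrix has norm one. The last neuron has weights $M^{-1/2}$ on the first block and $-M^{-1/2}$ on the second, so its row has norm $\sqrt2$. Its preactivation at $te_p$ is $\pm t/2$, with the required sign. On the propagated ball, it differs from this value by at most $\sqrt2\,t/3<t/2$. ∎

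**Proposition 1.** *Every labeling of $\{1,\dots,N\}\subset\mathbb R$ is certified at radius $1/8$ by a network of depth three.*

*Proof.* Use the first-layer neurons $\operatorname{relu}(64^i(x-i+\tfrac12))$ for $1\le i\le N$. At $x=p$, the matrix $\overline R$ selects $i\le p$, so the new radius is at most $0.126\cdot64^p$. The center differs from $\tfrac12 64^pe_p$ by at most
$$64^p\sum_{i\ge1}(i+\tfrac12)64^{-i}<0.025\cdot64^p.$$
Lemma 3 applies with $t=64^p/2$. ∎

**Proposition 2.** *Let $N$ be a power of two, and let $4\le D\le\log_2N+4$. Every labeling of $\{1,\dots,N\}^2$ is certified at radius $\frac1{72}(2^{D-4}/N)^{1/2}$ by a network of depth $D$.*

*Proof.* Put $w_j=N/2^j$, $w=w_{D-4}$ and $\epsilon=1/(72\sqrt w)$. We process the two input coordinates in parallel.

After $j$ layers, the $N$ values of a coordinate are divided into parts of size $w_j$. Each part has a variable $u$ that maps it bijectively onto $\{\frac12,\frac32,\dots,w_j-\frac12\}$ and maps the other values into $\{0,w_j\}$. Initially $u$ is the coordinate minus $1/2$. Replacing each $u$ by
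$$\operatorname{relu}(u-w_j/2),\qquad\operatorname{relu}(w_j/2-u)$$
preserves this description. Since $|u-w_j/2|\ge1/2>\epsilon$, the matrix $\overline R$ selects exactly one neuron from each pair. Thus $\|\overline RA\|=1$, and the radius stays $\epsilon$.

After $D-4$ such layers, replace each $u$ by the neurons $\operatorname{relu}(u-q)$ for $q=0,\frac12,\dots,w$. The radius is now at most $\sqrt{3w}\,\epsilon$. Combining three consecutive neurons with coefficients $1,-2,1$ gives a function equal to $1/2$ at one prescribed coordinate value and zero at all others.

The next layer has one neuron per grid point. It adds the two corresponding functions and subtracts $3/4$. Each row has norm $\sqrt{12}$, so each preactivation moves by at most $6\sqrt w\,\epsilon=1/12$. At a grid point $p$, its own neuron has preactivation $1/4$ and all others have preactivation at most $-1/4$. Hence $\overline R$ selects one row, and the new ball lies in $B(e_p/4,1/12)$. Lemma 3 completes the network. ∎

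## 4 Flatness

### 4.1 Passing through one layer

A *jet* on a finite set $G\subset[0,N]^2$ assigns to each $x\in G$ a vector $F(x)$ and a nonzero matrix $J(x)$ with two columns. In this subsection the plane may carry any inner product. Lengths, balls, matrix norms and singular values all refer to it. Define
$$T(x,y)=F(y)-F(x)-J(x)(y-x),\qquad d(x,y)=\frac{\max\{\|J(y)-J(x)\|,\ \|T(x,y)\|/|y-x|\}}{\|J(x)\|}.$$
Let $\beta(z,h)$ be the maximum of $\min\{1,d(x,y)\}$ over distinct $x,y\in G\cap B(z,h)$. Empty maxima are zero. The jet is *flat below $H$* if $B(0,H)\subseteq[-N,N]^2$ and
$$\int_{\mathbb R^2}\beta(z,h)^2\,dz\le N^2\sqrt{h/H}\qquad(0<h\le H).$$

Flatness passes to subsets of $G$ and to smaller $H$. If the norm changes by a factor of at most $\kappa\ge1$ in either direction, the new $\beta(z,h)$ is at most the old $\kappa^2\beta(z,\kappa h)$. The jet is then flat below $H/\kappa^9$.

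**Lemma 4.** *Consider a jet that is flat below $H$ on $G$, and a layer $g$ with matrix $A$. Let $R_x$ select the neurons active at $F(x)$, and put $F'=g\circ F$ and $J'(x)=R_xAJ(x)$. Suppose that $k\ge2$ and*
$$\sigma_2(J'(x))\ge\|R_xA\|\,\|J(x)\|/k>0\qquad(x\in G).$$
*Then $(F',J')$ is flat below $H/k^C$ on a subset containing at least a fraction $k^{-C}$ of $G$.*

Appendix A.1 contains the proof. No relation between the sizes of $\|R_xA\|$ at different points is assumed.

### 4.2 Types of nominal inputs

Fix a network on the plane and $0<\epsilon\le1$, and use ball propagation. In the standard norm, put
$$K=100\cdot2^D/\epsilon,\qquad\lambda_j(x)=\sqrt{\sigma_1(J_j(x))\,\sigma_2(J_j(x))}.$$
Let $m$ be the first index with $\lambda_m(x)\le\epsilon_m(x)/100$. Since $\lambda_0=1$ and $\lambda_D=0$, we have $1\le m\le D$.

For $j<m$, both $\lambda_j$ and $\epsilon_j$ are positive. For $1\le j<m$, Lemma 1 gives $\lambda_j\le L_j\lambda_{j-1}$. Let $k_j\ge2$ be the power of two satisfying
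$$k_j/2\le L_j\lambda_{j-1}/\lambda_j<k_j.\tag{4}$$
The ratios telescope, so
$$\prod_{1\le j<m}k_j\le\frac{2^D\epsilon_{m-1}}{\epsilon\lambda_{m-1}}\le K.\tag{5}$$

We can also choose a primitive vector $v$ with
$$|v|\le K,\qquad\|J_m(x)v\|\le\epsilon_m(x)/50.\tag{6}$$
If $\epsilon_m=0$, this follows from (2). Otherwise $J_m/\epsilon_m$ has $\sigma_1\le1/\epsilon$ and $\sigma_1\sigma_2\le10^{-4}$, and we apply Lemma 2 to it with $V=\max\{1,100\sigma_1\}$.

The *type* of $x$ is $(m,k_1,\dots,k_{m-1},v)$. By (5) there are at most $K$ possible sequences of $k_j$, so there are at most $K^C$ types. We write $T_j,d_j,\beta_j$ for the quantities associated with $(f_j,J_j)$ in the standard norm.

**Lemma 5.** *Consider two distinct even grid points $x,y$ of the same type, both certified positive. Suppose that $y-x$ is parallel to $v$, and that $d_j(x,y),d_j(y,x)\le K^{-8}$ for all $j<m$. Then the network assigns the positive class to a non-even grid point.*

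This lemma is also proved in Appendix A.1.

## 5 Lower bounds

### 5.1 Ball propagation

**Theorem 1.** *Consider a network of depth $D$, with any widths and weights, that assigns the negative class to every non-even point of $\{1,\dots,N\}^2$. For $0<\epsilon\le1$, the number of even grid points certified positive by ball propagation is at most*
$$(2^D/\epsilon)^C\,N^{5/3}.$$
*In particular, certifying the whole dot pattern requires $\epsilon\le2^DN^{-c}$.*

*Proof.* We may assume $N\ge8$. Let $G_0$ consist of the certified even points of a most common type.

For $j<m$, the norm $|w|_{j,x}=\|J_j(x)w\|/\lambda_j(x)$ has a Gram matrix of determinant one. We construct nested sets $G_j$, scales $H_j$, and norms $|\cdot|_j$ of determinant one such that:

- $|\cdot|_j$ is within a factor two of $|\cdot|_{j,x}$ for every $x\in G_j$;
- $(f_j,J_j)$ is flat below $H_j$ on $G_j$ in the norm $|\cdot|_j$.

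For $j=0$, take the standard norm and $H_0=N$. For $x\in G_{j-1}$, equation (4) gives $|w|_{j,x}\le2k_j|w|_{j-1}$. Equality of the determinants gives $|w|_{j,x}\ge|w|_{j-1}/(2k_j)$. Thus, in the norm $|\cdot|_{j-1}$,
$$\sigma_2(J_j)\ge\frac{\lambda_j}{2k_j},\qquad\|R_jA_j\|\,\|J_{j-1}\|\le2L_j\lambda_{j-1}\le2k_j\lambda_j.$$
Apply Lemma 4 with $k=4k_j^2$.

In orthonormal coordinates for $|\cdot|_{j-1}$, the Gram matrices of $|\cdot|_{j,x}$ have eigenvalues in $[1/k,k]$. Sorting their entries into intervals of length $1/(4k)$ divides the remaining points into at most $k^C$ classes. Within a class, the norms agree to a factor two. Let $G_j$ be a largest class, and let $|\cdot|_j$ be the norm of one of its points. After this change of norm,
$$\#G_j\ge\#G_{j-1}/k_j^C,\qquad H_j\ge H_{j-1}/k_j^C.$$

By (5), the set $G=G_{m-1}$ contains at least a fraction $K^{-C}$ of the certified even points. Every $|\cdot|_j$ is within a factor $K^2$ of the standard norm. Therefore, on $G$,
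$$\int\beta_j(z,h)^2\,dz\le K^CN^2\sqrt{h/N}\qquad(j<m,\ 0<h\le N).\tag{7}$$
Above the flatness scale, (7) follows from the trivial bound $9N^2$.

Set $h=N^{1/3}$. At most $2KN$ lines parallel to $v$ contain grid points. On each line, all but $3N/h$ points of $G$ have another point of $G$ on that line within distance $h$. This leaves at most $6KN^{5/3}$ exceptions.

For every other $x\in G$, Lemma 5 gives an index $j<m$ such that $\beta_j(z,2h)\ge K^{-8}$ throughout the unit square centered at $x$. These squares have disjoint interiors. By (7), their number is at most $DK^CN^2\sqrt{2h/N}\le K^CN^{5/3}$.

The first claim follows because $K\le(2^D/\epsilon)^8$. The second follows because there are $\lfloor N/2\rfloor^2$ even points. ∎

Let $\epsilon^*(N,D)$ be the supremum of the radii at which a depth-$D$ network can certify the dot pattern. In the range of Proposition 2, we have
$$\tfrac1{72}\big(2^{D-4}/N\big)^{1/2}\le\epsilon^*(N,D)\le2^DN^{-c}.$$
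For each fixed radius at most $1/72$, the least depth is therefore $\Theta(\log N)$. The lower bound also holds for a planar grid in any higher dimension, since restricting the first layer to the plane can only shrink the radii.

We can also state the result in terms of the Lipschitz bound itself. Fix $D$, and consider any network that agrees on the grid with the positive part of (3). For small enough $c$ and large $N$, Theorem 1 shows that at most $N^{11/6}$ even points are certified at radius $2^DN^{-c}$. At every other even point,
$$\prod_{j=1}^DL_j(x)\ge N^c/2^{D+1}$$
at this radius and all larger radii, although (3) is $\sqrt2$-Lipschitz.

### 5.2 Zero tracking

With zero tracking, a point close to the center of $\mathcal X_j(x)$ need not belong to it, so Lemma 5 no longer applies. We instead use a lemma about a single layer on the plane. Write $S_x$ for its set of active neurons at $x$, and call $\mu(S)=\sum_{i\in S}|a_i|^2$ the *mass* of a set of neurons.

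**Lemma 6.** *Consider a layer on $\mathbb R^2$, numbers $0<\delta\le1/2$ and $r\ge2$, and an $s\times s$ block $Q$ of integer points with $s\ge(r/\delta)^C$. Some even point $x\in Q$ satisfies one of the following.*

1. *All integer points of $B(x,r)$ lie in $Q$, and the neurons that change state on $B(x,r)$ have mass at most $(\delta/4r)^2\mu(S_x)$.*
2. *Some non-even $y\in Q$ satisfies $\|R_xA(y-x)\|^2\le\delta^2\mu(S_x)$ and $|y-x|^2\mu(S_y\setminus S_x)\le\delta^2\mu(S_y)$.*

We prove this in Appendix A.1.

**Theorem 2.** *Consider a network of depth $D$, with any widths and weights. If propagation with zero tracking certifies the whole dot pattern at radius $0<\epsilon\le1$, then $N\le(2/\epsilon)^{C^D}$. A fixed radius therefore requires depth $\Omega(\log\log N)$.*

*Proof.* Put $\delta=\epsilon/(12D)$ and $\tau_j=(D+j)/(2D)$. Let $\mathcal X_j^\tau(x)$ be $\mathcal X_j(x)$ shrunk about its center by the factor $\tau$. The layer $g_j$ maps $\mathcal X_{j-1}^\tau(x)$ into $\mathcal X_j^\tau(x)$.

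Set $s_D=4$ and $s_{j-1}=\lceil(2s_j/\delta)^C\rceil$, using the constant of Lemma 6. Then $s_0\le(2/\epsilon)^{C^D}$ with a larger constant. Suppose that $N\ge s_0$. We construct $s_j\times s_j$ blocks $Q_j$ in the grid and affine maps $\alpha_j$ such that
$$\alpha_j(B(x,\epsilon/2))\subseteq\mathcal X_j^{\tau_j}(x)\qquad(x\in Q_j).\tag{8}$$
For $j=0$, use the identity.

Given $\alpha_{j-1}$, consider the planar layer $g=g_j\circ\alpha_{j-1}$. For $x\in Q_{j-1}$, it maps $B(x,\epsilon/2)$ into $\mathcal X_j^{\tau_{j-1}}(x)$. Equation (1) and $\mu(S_x)\le2\|R_xA\|^2$ give $\epsilon_j(x)\ge\epsilon\sqrt{\mu(S_x)}/6$. Consequently:

$(*)$ A vector supported on $S_x$ and within $\delta\sqrt{\mu(S_x)}$ of $g(B(x,\epsilon/2))$ belongs to $\mathcal X_j^{\tau_j}(x)$.

Apply Lemma 6 to $Q_{j-1}$ with $r=2s_j$. In its second alternative, $p=R_xg(y)$ is supported on $S_x\cap S_y$ and satisfies
$$\|p-g(x)\|\le\|R_xA(y-x)\|,\qquad\|p-g(y)\|^2\le|y-x|^2\mu(S_y\setminus S_x).$$
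By $(*)$, it lies in both $\mathcal X_j(x)$ and $\mathcal X_j(y)$. This is impossible, because $x$ and $y$ are certified with opposite labels.

The first alternative therefore holds. Let $Q_j$ be an $s_j\times s_j$ block containing $x$. Let $\alpha_j$ retain the preactivations of the neurons active throughout $B(x,r)$, and be zero in the other coordinates. For $y\in Q_j$, its values are supported on $S_y$, and $\mu(S_y)\ge\mu(S_x)/4$. On $B(x,r)$, which contains $B(y,\epsilon/2)$, we have
$$\|\alpha_j-g\|\le2r\cdot\frac{\delta}{4r}\sqrt{\mu(S_x)}\le\delta\sqrt{\mu(S_y)}.$$
Now $(*)$ gives (8).

Finally, $\alpha_D$ is an affine function that correctly classifies a $4\times4$ block. Such a block contains a positive point midway between two negative points, which is a contradiction. ∎

## 6 Conclusion

We have shown that exact single-layer constants and unlimited width cannot make ball propagation accurate at bounded depth. On planar grids, the depth needed for a small fixed radius is $\Theta(\log N)$, and the simplest local bound of [2] already attains this order. On the line, depth three is enough.

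We have not determined the best exponent $c$, or whether $\log\log N$ is the correct order with zero tracking. Our lower bounds do not cover methods that also carry intervals or ellipsoids between layers. They show that a method which succeeds at bounded depth must pass on more than a radius about the nominal output and a list of zero coordinates.

## 7 Broader impact

These are worst-case results about a certification method. They do not show that any network used in practice is unsafe. They may help distinguish failures of robustness from failures of a certificate.

## A Appendix

### A.1 Proofs

**Proof of Lemma 4.** Write vectors and matrices in orthonormal coordinates for the given inner product. Put
$$\theta=\frac1{20k},\qquad\Lambda(x)=\|R_xA\|\,\|J(x)\|,\qquad\phi_i(x)=a_i^TF(x)+b_i,\qquad\xi_i(x)=J(x)^Ta_i.$$
Both singular values of $J'(x)$ lie in $[\Lambda(x)/k,\Lambda(x)]$.

*Step 1: A direction along which $\Lambda$ is controlled.* Reversing a vector $u$ exchanges the positive and negative parts of $J'(x)u$. By continuity on the unit circle, some unit vector $u_x$ satisfies
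$$\|(J'(x)u_x)_+\|=\|(J'(x)u_x)_-\|\ge\frac{\Lambda(x)}{\sqrt2\,k}.\tag{9}$$
This step has no counterpart on the line. Replace $G$ by a subset of relative size at least $c/k$ on which every $u_x$ is within $\theta$ of one unit vector $u$.

Suppose that $d(x,y),d(y,x)\le\theta$ and $y-x=t(u+w)$, where $t\ne0$ and $|w|\le2\theta$. Put $\Delta=F(y)-F(x)$. A neuron active at $x$ with $a_i^T\Delta>0$ remains active at $y$. Also, $R_xA\Delta$ is within $4.1\theta|t|\Lambda(x)$ of $tJ'(x)u_x$. Hence (9) gives
$$\frac{|t|\Lambda(x)}{2k}\le\|(R_xA\Delta)_+\|\le\|R_yA\Delta\|\le\tfrac32|t|\Lambda(y).$$
For such pairs we conclude that
$$\Lambda(x)\le3k\Lambda(y).\tag{10}$$

*Step 2: Few neurons are about to switch.* Define
$$U(x,h)=\{i:0<\phi_i(x)\le2h|\xi_i(x)|\},\qquad\psi(z,h)=\max_{x\in G\cap B(z,h)}\ \sum_{i\in U(x,h)}\frac{|\xi_i(x)|^2}{\Lambda(x)^2}.$$
We have $\psi\le2$. We will prove that $\Psi(h)=\int\psi(z,h)\,dz$ satisfies
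$$\Psi(h)\le k^CN^2\sqrt{h/H}\qquad(0<h\le H).\tag{11}$$

Every vector $\xi$ has $\xi\cdot e\ge\theta|\xi|$ for one of the four vectors $e=\pm u\pm\theta u^\perp$. Let $U_e(x,h)$ consist of the neurons in $U(x,h)$ for which $\xi_i(x)$ satisfies this inequality. Define $\psi_e$ using $U_e$. Then $\psi\le\sum_e\psi_e$.

Fix $e$ and $z$, and set
$$n=\lceil10^7k^5\rceil,\qquad\tau=20h/\theta,\qquad\omega=800kn,$$
so that $\omega h=2n\tau$. Write $\beta=\beta(z,\omega h)$. We claim that
$$\sum_{p=1}^n\psi_e(z+p\tau e,h)\le12k^2\psi(z,\omega h)+Cn^3k^2\beta^2.\tag{12}$$
If $\beta>\theta$, this follows from $\psi_e\le2$. Assume $\beta\le\theta$.

For each nonempty maximum on the left, choose a maximizing point $x_p$. These points lie in $B(z,\omega h)$. For $q>p$,
$$x_q-x_p=te+w,\qquad t=(q-p)\tau,\qquad|w|\le2h\le\theta t/10.$$
Thus (10) holds for each pair, in both orders.

Measure the error of neuron $i$ by
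$$\eta_i^2=\sum_{p\ne q}\left(|\xi_i(x_p)-\xi_i(x_q)|^2+\frac{|a_i^TT(x_p,x_q)|^2}{|x_p-x_q|^2}\right).$$
For a matrix with two columns, the squared Frobenius norm is at most twice the squared spectral norm. The numbers $\|J(x_p)\|$ agree to a factor $1+\theta$. Therefore, for every $p$,
$$\sum_{i\text{ active at }x_p}\eta_i^2\le4n^2\beta^2\Lambda(x_p)^2.$$
Call a pair $(p,i)$ with $i\in U_e(x_p,h)$ *accurate* if $\eta_i\le\theta|\xi_i(x_p)|/4$. The other pairs contribute at most $64n^3\beta^2/\theta^2$ to the left side of (12).

Consider an accurate pair, and put $\gamma=|\xi_i(x_p)|$. For $q>p$,
$$10h\gamma\le\tfrac12\theta t\gamma\le\phi_i(x_q)-\phi_i(x_p)\le1.2n\tau\gamma,\qquad0.9\gamma\le|\xi_i(x_q)|\le1.1\gamma.$$
It follows that $i\notin U(x_q,h)$, so each neuron belongs to at most one accurate pair. It also follows that $i\in U(x_*,\omega h)$, where $x_*$ is the chosen point of largest index. By (10), the accurate pairs contribute at most
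$$\frac{9k^2}{0.81}\sum_{i\in U(x_*,\omega h)}\frac{|\xi_i(x_*)|^2}{\Lambda(x_*)^2}\le12k^2\psi(z,\omega h).$$
This proves (12).

Integrate (12) over $z$, sum over $e$, and divide by $n$. Our choice of $n$ gives $48k^2\sqrt\omega/n\le1/2$. Hence, whenever $\omega h\le H$,
$$\frac{\Psi(h)}{\sqrt h}\le\frac12\frac{\Psi(\omega h)}{\sqrt{\omega h}}+\frac{k^CN^2}{\sqrt H}.$$
For $H/\omega<h\le H$, the trivial bound $\Psi(h)\le18N^2$ gives (11). Iterating the last inequality gives (11) at all smaller scales.

*Step 3: Flatness of the output.* Let $T',d',\beta'$ refer to $(F',J')$. Put $\delta=\beta(z,h)+\sqrt{\psi(z,2h)}$. We claim that
$$\beta'(z,h)\le10k\delta.\tag{13}$$
Since $\beta'\le1$, we may assume $\delta\le1/(6k)$.

Take distinct $x,y\in G\cap B(z,h)$, and let $Z$ be the set of neurons active at $x$ but not at $y$. If $i\in Z\setminus U(x,2h)$, then $\phi_i(x)>2|x-y|\,|\xi_i(x)|$ and $\phi_i(y)\le0$. This forces $|a_i^TT(x,y)|\ge|x-y|\,|\xi_i(x)|$. Consequently,
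$$\sum_{i\in Z}|\xi_i(x)|^2\le\delta^2\Lambda(x)^2,\qquad\sum_{i\in Z}|\phi_i(y)-\phi_i(x)|^2\le4\delta^2\Lambda(x)^2|x-y|^2.$$
The same estimates hold with $x$ and $y$ exchanged.

We have $T'(x,y)=R_xAT(x,y)+(R_y-R_x)\phi(y)$, and each switching neuron satisfies $|\phi_i(y)|\le|\phi_i(y)-\phi_i(x)|$. With $\Lambda_*=\max\{\Lambda(x),\Lambda(y)\}$, we obtain
$$\|J'(x)-J'(y)\|\le3\delta\Lambda_*,\qquad\|T'(x,y)\|\le5\delta\Lambda_*|x-y|.$$
The first inequality gives $\|J'(x)\|\ge\Lambda_*/k-3\delta\Lambda_*\ge\Lambda_*/(2k)$. This proves (13).

Squaring and integrating (13), and using (11), gives $\int\beta'(z,h)^2dz\le k^CN^2\sqrt{h/H}$ for $h\le H/2$. Enlarging $C$ proves the lemma. ∎

---

**Proof of Lemma 5.** Exchange the points and change the sign of $v$ if necessary, so that $\epsilon_m(x)\ge\epsilon_m(y)$ and $y=x+tv$ with $t$ a positive integer. The point $x'=x+v$ is non-even and lies between $x$ and $y$. It suffices to prove that $f_m(x')\in\mathcal X_m(x)$.

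Put $\eta=K^{-6}$, so that $54^D\eta\le10^{-12}$. By (2) and (6), for $j<m$,
$$\|T_j(x,y)\|\le\eta t\epsilon_j(x),\qquad\|T_j(y,x)\|\le\eta t\epsilon_j(y).\tag{14}$$
For these $j$, the matrix $J_j(x)$ has $\sigma_2/\sigma_1=\lambda_j^2/\sigma_1^2\ge K^{-2}$. Its singular values therefore agree with those of $J_j(y)$ to relative error $\eta$. Since the points have the same type, (4) shows that $L_j(x)$ and $L_j(y)$ agree to a factor three for $1\le j<m$. Their radii $\epsilon_j$ agree to a factor $3^D$ for $j<m$.

Define
$$\Delta_j=\frac{f_j(y)-f_j(x)}t,\qquad q_j=f_j(x)+\Delta_j,\qquad E_j=\|f_j(x')-q_j\|.$$
We show by induction that $E_j\le18^j\eta\epsilon_j(x)$ for $j<m$. Initially $E_0=0$.

The bound at $j-1$ gives $E_{j-1}\le\frac12\min\{\epsilon_{j-1}(x),\epsilon_{j-1}(y)\}$. Both $f_{j-1}(x')$ and $q_{j-1}$ thus lie in the convex hull from Lemma 1, and
$$\|f_j(x')-g_j(q_{j-1})\|\le4(L_j(x)+L_j(y))E_{j-1}.\tag{15}$$
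Each coordinate of $g_j$ is convex, so coordinatewise
$$f_j(x)+R_j(x)A_j\Delta_{j-1}\le g_j(q_{j-1})\le q_j.$$
The outer expressions differ by $(T_j(x,y)-R_j(x)A_jT_{j-1}(x,y))/t$. For $j<m$, this has norm at most $2\eta\epsilon_j(x)$ by (14). Hence
$$E_j\le16L_j(x)E_{j-1}+2\eta\epsilon_j(x)\le18^j\eta\epsilon_j(x),$$
which completes the induction.

Equation (15) also holds for $j=m$. Since $L_m(y)\epsilon_{m-1}(x)\le3^D\epsilon_m(x)$, it gives
$$\|f_m(x')-g_m(q_{m-1})\|\le8\cdot54^D\eta\,\epsilon_m(x).$$
Every neuron active at $q_{m-1}$ is active at $f_{m-1}(x)$ or $f_{m-1}(y)$. Using (6) and (14),
$$\|g_m(q_{m-1})-f_m(x)\|\le\|R_m(x)A_m\Delta_{m-1}\|+\|R_m(y)A_m\Delta_{m-1}\|\le2\left(\tfrac1{50}+\eta\right)\epsilon_m(x).$$
The last two bounds sum to at most $\epsilon_m(x)$, including when this radius is zero. ∎

---

**Proof of Lemma 6.** The central block of $Q$, with one third of its side length, contains at least $s^2/100$ even points. For large enough $C$, all integer points within $r+4/\delta$ of these points belong to $Q$. Suppose that none of these even points satisfies either alternative.

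For a nonzero vector $e$, let $\mu_e^+(x)$ and $\mu_e^-(x)$ be the masses of the active neurons with $a_i^Te>0$ and $a_i^Te<0$. As $x$ moves in direction $e$, the first is nondecreasing and the second is nonincreasing. Put $k=4/\delta^2$, and divide the points according to the singular values of $R_xA$.

*Case 1: $\sigma_2\le\sigma_1/k$.* Lemma 2 with $V=2/\delta$ gives a primitive $v$ with $|v|\le4/\delta$ and $\|R_xAv\|\le\delta\sqrt{\mu(S_x)}$. Since the second alternative fails,
$$\mu(S_{x\pm v}\setminus S_x)>\theta\mu(S_{x\pm v}),\qquad\theta=\delta^4/16.$$
Consider the points with the same $v$ on one line parallel to $v$, ordered in direction $v$. If one of them, $x$, has $\mu_v^+(x)\ge\mu_v^-(x)$, then every later point $x'$ satisfies
$$\mu_v^-(x'-v)-\mu_v^-(x')>\theta\mu_v^+(x)\ge\theta\mu_v^-(x).$$
These decreases sum to at most $\mu_v^-(x)$, so there are fewer than $1/\theta$ later points. If instead $\mu_v^+(x)<\mu_v^-(x)$, the same argument bounds the number of earlier points. Thus the line contains at most $2/\theta+2$ such points.

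*Case 2: $\sigma_2>\sigma_1/k$.* As in (9), choose a unit vector $u$ with $\|(R_xAu)_\pm\|\ge\sigma_1/(\sqrt2k)$. Assign to $x$ two linearly independent integer vectors within distance two of $10ku$. Each assigned vector $e$ satisfies $|e|\le11k$ and $\|(R_xAe)_\pm\|\ge5\sigma_1$. Since $\mu(S_x)\le2\sigma_1^2$,
$$\mu_e^\pm(x)\ge\mu(S_x)/(10k^2).$$

Consider the points assigned $e$ on one line parallel to $e$. Let $x_1$ and $x_2$ be the first and last. For each of these points $x$, the mass of neurons switching between $x_1$ and $x_2$ is at most
$$\mu_e^+(x_2)+\mu_e^-(x_1)\le10k^2\big(\mu_e^-(x_2)+\mu_e^+(x_1)\big)\le10k^2\mu(S_x).$$
Put $\rho=250k^2r$. A neuron switches at most once on the line, and its switching point is within $\rho$ of at most $2\rho+1$ integer points of the line. At most $2\rho+2$ of our points are within $\rho$ of an end. Therefore all but $(r/\delta)^C$ of the points have switching mass at most $\frac12(\delta/4r)^2\mu(S_x)$ on the segment with ends $x\pm\rho e/|e|$.

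The sine of the angle between the two assigned vectors is at least $1/(121k^2)$. The convex hull of their two segments thus contains $B(x,r)$. A neuron with constant state on both segments has constant state on this hull. Since the first alternative fails, $x$ must be exceptional for at least one of its vectors.

In both cases there are at most $\delta^{-C}$ possible vectors, and at most $\delta^{-C}s$ lines for each vector. We have therefore counted at most $(r/\delta)^Cs$ points. For a large enough constant in the hypothesis, this is less than $s^2/100$, a contradiction. ∎
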